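# Measure-Valued Recall without Softmax: A Sharp Trade-off between State and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In the associative memory of Kawata and Suzuki (2026), a context mixes $I\le d$ probability measures, tagged by unit keys in $\mathbb R^d$ with nonpositive inner products. One softmax layer extracts $D$ Mercer coefficients of the queried measure. We ask how large a state linear attention needs for this task if it may pass $w\ge D$ numbers to an arbitrary decoder. For $w=D$, the answer is $D\,2^{d/2}$ up to a factor $O(d^2)$. For one coefficient and $w<I$, it is $(1+1/w)^{d/2}$, with an asymptotically sharp exponent whenever $w=o(d/\log d)$. For general $D$, the exponent is $d/(w-D+1)$ up to logarithmic terms. The lower bounds allow arbitrary signed features and unbounded weights, and they imply statistical inconsistency below the threshold. The main tool is a Gaussian concentration inequality for subspace-valued maps.

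## 1 Introduction

Softmax attention compares a query with every token of its context. Linear attention first sums token features into a state of fixed dimension, and the query then reads this state linearly (Katharopoulos et al., 2020). Both operations extend to contexts that are probability measures.

Kawata and Suzuki (2026) proved that softmax Transformers learn to recall one component of a mixture and predict from it, at a rate that matches their minimax lower bound in the order of the exponent. Their condition on the keys is one-sided: distinct keys need only have nonpositive inner products. They argue informally that this condition is difficult for linear attention, because the kernel $\langle q,v\rangle$ gives weight $-1$ to an antipodal key.

That example is repaired by the kernel $(1+\langle q,v\rangle)/2$, and richer features might repair all others. Moreover, attention is followed by an MLP, which might undo the interference if it received a few more numbers. This leads to our question.

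> **Q.** *How many features does linear attention need to recall a measure, and how many does each additional output coordinate save?*

**State versus width (informal).** Partition the sphere into caps, and give each cap its own block of the state. A cap of height above $1/\sqrt{w+1}$ holds at most $w$ keys of a context, and $w$ output numbers can separate $w$ scalar values. About $(1+1/w)^{d/2}$ such caps cover the sphere. We prove that no choice of features improves this exponent.

For *orthogonal* keys the corresponding statement is false. Partitions still need exponentially many cells, but $d$ signed features suffice. The phenomenon therefore comes from the one-sided condition.

**Contributions.**

1. **A sharp trade-off.** We determine the optimal exponent for one coefficient, and determine it up to logarithmic terms for any number of coefficients (Theorem 1). Below the threshold, no amount of training data gives consistency (Corollary 1).
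2. **The cost of replacing a softmax head.** At equal output width, each coefficient costs $2^{d/2}$ features, already at an explicit finite accuracy (Theorem 2).
3. **Concentration for subspaces.** We extend Gaussian concentration from sets to subspace-valued maps, with the classical leading constant and no dependence on the dimension of the ambient vector space (Theorem 3).

Section 2 discusses earlier work, Section 3 defines the model, and Section 4 states the results. The appendices contain the proofs.

## 2 Related Work

**Recall with a fixed-size state.** Schlag et al. (2021) related interference in linear attention to the non-orthogonality of keys. Arora et al. (2024) proved communication lower bounds on the number of state bits. Guo et al. (2026) studied capacity when keys and values may be chosen favourably, and Garg et al. (2026) found a polynomial gap between linear and nonlinear access to superposed features. In our task, the whole memory has only $I(d+D)$ relevant real coordinates. The exponential cost comes from the narrow read.

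**Separations from softmax.** Gabet et al. (2026) separate softmax from linear attention on Gaussian mixtures. The closest lower bound is due to Opazo (2026). For minimum inner products of Boolean tokens, he proves that nonnegative kernels need exponential rank, with affine or fixed-degree polynomial readouts. His bounds hold at constant error and for any value width, and the optimal three-token exponent is left open. We treat signed features and unrestricted decoders, and obtain sharp exponents. Our task is easier, and its exponential cost appears only at high accuracy.

**Low-rank kernels with prescribed zeros.** For $D=w=1$, exact recall asks for a kernel with nonzero diagonal that vanishes on obtuse pairs. This is a minrank problem (Haemers, 1979) for a Borsuk graph. Topological methods give bounds at most linear in $d$ (Haviv, 2018). The polynomial method gives exponential bounds with a small exponent for generalized Kneser graphs, whose edges are obtuse pairs of sign vectors (Golovnev and Haviv, 2020). Theorem 2 determines the real minrank on the sphere up to $O(d^2)$. Bounds on spherical sets without orthogonal tuples (Castro-Silva et al., 2022; Zakharov, 2023) control partitions, but not signed features.

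**Sources of the techniques.** Theorem 3 combines the drift of Föllmer (1985), used as in Lehec (2013), with the filtrations of Harder and Narasimhan (1975). Random walks that preserve tight matroid constraints also occur in rounding (Bansal and Nagarajan, 2016). Our normalization is related to those of Maronna (1976) and Forster (2002), and its boundedness argument follows Bennett et al. (2008). The constructions use spherical filters (Becker et al., 2016), the codes of Kautz and Singleton (1964), and priority encoding (Albanese et al., 1996).

## 3 Problem Setting

**Notations.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with uniform measure $\sigma$ and angular distance $\angle$. Unit vectors are *obtuse* if their pairwise inner products are at most zero. The letters $c,C$ denote positive absolute constants.

**Our recall problem.** Fix $2\le I\le d$. A context and its query are
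$$
\nu=\frac1I\sum_{i=1}^I\delta_{v^{(i)}}\otimes\mu^{(i)},\qquad q=v^{(i^*)}.
$$
The keys $v^{(i)}\in\mathbb S$ are obtuse, and the contents $\mu^{(i)}$ belong to a class $\mathcal C$ of probability measures. Given bounded functions $e=(e_1,\dots,e_D)$, the task is to return $b(\mu^{(i^*)})$, where $b(\mu)=\int e\,d\mu$.

When the $e_j$ are Mercer eigenfunctions, this is the recall step of Kawata and Suzuki. A softmax head with scores $\lambda\langle q,v\rangle$ and values $e(z)$ has error at most $2Ie^{-\lambda}\sup|e|$. Its token dimension $d+D$ and output width $D$ do not depend on the accuracy.

### 3.1 Assumption on the contents

**Assumption 1.** The class $\mathcal C$ contains a family $(\mu_\xi)$, affine in $\xi\in\mathbb R^D$, $|\xi|\le1$, such that $b(\mu_\xi)=b_0+\kappa\xi$ for some $b_0$ and some $\kappa>0$.

**Example 1.** On $[0,1]$, take $e_j(z)=\sqrt2\cos(\pi jz)$ and densities $1+\kappa\sum_{j\le D}\xi_je_j$. For small $\kappa$, these satisfy the RKHS and probability assumptions of Setting 1 of Kawata and Suzuki, with eigenvalues $\exp(-cj^\alpha)$.

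### 3.2 Student model: measure-theoretic linear attention

**Definition 1.** A *linear memory* with state size $r$ and width $w$ computes
$$
G_q\Big(\Psi_q\int\Phi(v,z)\,d\nu(v,z)\Big).
$$
Here $\Phi$ takes values in $\mathbb R^r$ and is integrable against every content, $\Psi_q\in\mathbb R^{w\times r}$, and $G_q$ is any function. The dependence on $v$ and $q$ is arbitrary.

This covers one linear-attention layer with any number of heads and arbitrary tokenwise networks before and after it. Normalizing denominators can be counted among the $w$ outputs. In our lower bounds, denominators that depend only on the keys and the query are free, because the decoder may be told all the keys.

The *recall error* is the supremum, over contexts and queries, of the Euclidean distance from the output to $b(\mu^{(i^*)})$. Let $R=R(d,I,D,w)$ be the least state size at which this error can be made arbitrarily small. Throughout, we put
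$$
p=w-D+1 .
$$

## 4 Main Results

### 4.1 The state–width trade-off

**Theorem 1 (State–width trade-off).** Under Assumption 1, let $1\le p<I\le d$.

(a) We have $R>r_*$, where
$$
\log r_*=\frac d2\log\Big(1+\frac1p\Big)-240\sqrt{\frac{d\log d}{p}} .
$$

(b) If $D=1$ or $p=1$, then $R\le Cd^2w\,(1+1/p)^{d/2}$.

(c) For every $D$,
$$
\log R\le C\,\frac dp\log^2(2p)+C\log(2p)\log(dw).
$$

The memories in (b) and (c) have zero error.

**Informal interpretation.** For one coefficient, widths $1,2,3,\dots$ require states $2^{d/2},(3/2)^{d/2},(4/3)^{d/2},\dots$, up to subexponential factors. The sequence ends abruptly at $w=I$, where state size $I$ suffices (Appendix B).

For several coefficients, the relevant quantity is the number $w-D$ of spare outputs. By (c), the same spare outputs serve all $D$ coefficients. By (a), a state of size polynomial in $d$ requires $p\ge I$ or $p=\Omega(d/\log d)$.

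**Corollary 1 (Inconsistency).** Fix $d,I,D,w$ as in Theorem 1, and use the contents of Example 1. There are an input distribution and a Lipschitz target in Setting 1 of Kawata and Suzuki with the following property. The squared $L^2$ risk of every measurable scalar-valued linear memory of width $w$ and state size $r\le r_*$ is bounded below by a positive constant independent of its weights.

On the same problem, Theorem 1 of Kawata and Suzuki gives their softmax estimator risk $\exp(-\Omega((\log n)^{\alpha/(\alpha+1)}))$ from $n$ samples.

### 4.2 Equal width and finite accuracy

**Theorem 2 (Cost per coefficient).** Under Assumption 1, let $w=D$ and $0<\eta\le1/2$. Every linear memory with recall error less than $\kappa\eta^{d/4}$ satisfies
$$
r\ge c\,D\,2^{d/2}(1+\eta)^{-d}.
$$
Consequently, $cD\,2^{d/2}\le R(d,I,D,D)\le Cd^2D\,2^{d/2}$.

**The role of accuracy.** Error $\kappa\epsilon$ forces $r\ge D\,2^{d/2-o(d)}$ as soon as $\log(1/\epsilon)/d\to\infty$. Exponentially small error is necessary for an exponential lower bound, since $r=O(DI^2d/\epsilon^2)$ suffices for error $\epsilon\sup|e|$ (Appendix B).

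### 4.3 Technical contribution: concentration for subspaces

A *field* $A$ in a finite-dimensional real space $V$ is a measurable map from a probability space to the subspaces of $V$, taking finitely many values. It is *$\theta$-spread* if
$$
\mathbb E\dim\big((A+W)/W\big)\ge\theta\dim(V/W)\qquad\text{for every subspace }W\subseteq V.
$$

**Theorem 3 (Subspace concentration).** Let $A$ be a $\theta$-spread field on $\mathbb R^d$ with the standard Gaussian measure, where $0<\theta\le1$. For $s>0$, put $\rho=\sqrt{2\log(1/\theta)}+s$. If $g$ is standard Gaussian, then
$$
\mathbb E\,\operatorname{codim}\sum_{|y-g|<\rho}A(y)\le e^{-s^2/8}\dim V .
$$

For $\dim V=1$, this is the usual concentration around a set of measure $\theta$. In general, the theorem lets a feature map of rank $r$ be treated like a partition into $r$ cells, although no such partition need exist.

## 5 Conclusion and Discussion

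For obtuse keys, one linear-attention layer pays for a narrow output with an exponential state. When $D=1$ or $w=D$, hashing into spherical caps attains the optimal exponent.

Three limitations remain. When both $D$ and $p$ exceed one, our bounds on $\log R$ differ by a factor $O(\log^2(2p))$ and an additive polylogarithmic term. For $p\ge2$, the error floor comes from compactness and is not explicit. Finally, our lower bounds concern a single attention layer.

## Appendix A. Preliminaries

Put $\delta=\sqrt{(\log d)/d}$ and $\omega_m=\arctan(m^{-1/2})$. Then
$$
\sin^2\omega_m=\frac1{m+1},\qquad \cos^{-d}\omega_m=(1+1/m)^{d/2}.
$$

**A finite set of keys.** Fix a finite $1/d$-net $\mathcal K\subset\mathbb S$ and a Borel nearest-point map $\pi:\mathbb S\to\mathcal K$. Give $\mathcal K$ the image of $\sigma$, and regard functions on $\mathcal K$ as functions on $\mathbb S$ through $\pi$. Write $v\sim v'$ if $\langle\pi v,\pi v'\rangle\le0$. This holds whenever $\langle v,v'\rangle\le-4/d$.

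**Collisions.** By Assumption 1, $\int\Phi(v,z)\,d\mu_\xi(z)=c_v+\Phi_v\xi$ for a vector $c_v$ and a matrix $\Phi_v\in\mathbb R^{r\times D}$. A *collision of strength $t$* consists of obtuse keys $q=v_0,v_1,\dots,v_m\in\mathcal K$, with $0\le m<I$, and vectors $\xi_i$ such that
$$
\Psi_q\sum_{i=0}^m\Phi_{v_i}\xi_i=0,\qquad |\xi_i|\le1,\qquad |\xi_0|=t .
$$
Since $I\le d$, we can complete these keys to $I$ keys by orthonormal vectors perpendicular to them, setting $\xi_i=0$ for the new keys. The two contexts with contents $(\mu_{\xi_i})_i$ and $(\mu_{-\xi_i})_i$ give the same output. Hence **a collision of strength $t$ forces recall error at least $\kappa t$**.

**Spread fields.** The image of a $\theta$-spread field in a quotient of $V$ is again $\theta$-spread. Every field also has a large spread part.

**Lemma 1.** For every field $A$ and $\theta>0$, there is a subspace $V_0\subseteq V$ such that $A\cap V_0$ is $\theta$-spread in $V_0$ and
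$$
\mathbb E\dim(A\cap V_0)\ge\mathbb E\dim A-\theta\dim V.
$$

*Proof.* The function $W\mapsto\mathbb E\dim(A\cap W)-\theta\dim W$ takes finitely many values. Let $V_0$ maximize it. Comparison with each $W\subseteq V_0$ gives the first claim, and comparison with $V$ gives the second. ∎

## Appendix B. Constructions (Upper Bound)

### B.1 Step 1: Partitioning the keys

**Lemma 2.** For every integer $m\ge1$, the sphere has a partition $\mathcal P_m$ into $N_m\le Cd^2(1+1/m)^{d/2}$ cells, none containing $m+1$ obtuse vectors.

*Proof.* The sum of $m+1$ obtuse unit vectors has norm at most $\sqrt{m+1}$. They therefore cannot all lie in a cap $\{v:\langle v,x\rangle>(m+1)^{-1/2}\}$ with $x\in\mathbb S$. Such a cap has angular radius $\pi/2-\omega_m$.

Shrinking this radius by $1/(10d)$ leaves measure at least $cd^{-1/2}\cos^d\omega_m$. By a union bound, $Cd^{3/2}\log(2d)\cos^{-d}\omega_m$ random shrunken caps cover an angular $1/(20d)$-net of size $(Cd)^d$ with positive probability. The original caps then cover the sphere. Assign each point to the first cap containing it. ∎

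### B.2 Step 2: Proof of Theorem 1(b) and (c)

In each construction, $\Psi_q$ selects the coordinates to which the key $q$ writes and multiplies them by $I$.

**The case $p=1$.** Give each cell of $\mathcal P_1$ a block of $D$ coordinates. The token $(v,z)$ writes $e(z)$ to the block of its key. No other key shares the query's block, so the output is $b(\mu^{(i^*)})$, and $r=DN_1$.

For approximate recall, replace the $N_1$ cell indicators by unit vectors whose pairwise inner products have modulus at most $\epsilon/I$. Random sign vectors achieve this in dimension $O(I^2\epsilon^{-2}\log N_1)$. This gives the bound quoted in Section 4.2.

**The case $D=1$.** Let $l(v)\in\{1,\dots,N_1\}$ index the $\mathcal P_1$-cell of $v$. Give each cell of $\mathcal P_p$ a block of $p$ coordinates. The token $(v,z)$ writes
$$
\big((Ml(v)+e_1(z))\,l(v)^j\big)_{j=0}^{p-1},\qquad M>2pN_1^p\sup|e_1|,
$$
to its block. At most $p$ keys share the query's block, and their labels $l_i$ are distinct. The outputs are
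$$
M\sum_il_i^{j+1}+\sum_ib(\mu^{(i)})\,l_i^j .
$$
Rounding to multiples of $M$ gives the first $p$ power sums of the labels, and Newton's identities then give the labels. The remainders form a Vandermonde system for the $b(\mu^{(i)})$. The decoder returns the value with label $l(q)$. Here $r=pN_p$. If $w=I$, a single block suffices for all keys, so $r=I$.

**General $D$ and $p\ge2$.** Put $J=\lceil\log_2p\rceil$ and $m_j=\lceil p/(J2^j)\rceil$ for $0\le j\le J$. Note that $m_J=1$. Choose a prime $\ell_j$ between $\max(w,N_{m_j}^{1/2^j})$ and twice this number. Assign distinct polynomials of degree less than $2^j$ over $\mathbb F_{\ell_j}$ to the cells of $\mathcal P_{m_j}$. Let $P_{j,v}$ be the polynomial of the cell containing $v$.

For each $t=1,\dots,w$, the token $(v,z)$ writes $M+\sum_{k=1}^Dt^{k-1}e_k(z)$ to the coordinate with address
$$
\big(t,P_{0,v}(t),\dots,P_{J,v}(t)\big).
$$
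For sufficiently large $M$, rounding reveals how many keys use each of the query's $w$ addresses.

A key that shares at least $2^j$ addresses with $q$ lies in the same cell of $\mathcal P_{m_j}$. A context contains at most $m_j-1$ such keys besides $q$. Every integer $n\ge0$ satisfies $n\le\sum_{j:2^j\le n}2^j$. Hence the number of query addresses used by other keys is at most
$$
\sum_{j<J}2^j(m_j-1)<p .
$$
At least $w-p+1=D$ addresses are used by $q$ alone, and interpolation at these recovers $b(\mu^{(i^*)})$. Finally, Lemma 2 gives
$$
\log r=\log w+\sum_{j=0}^J\log\ell_j\le\frac{dJ(J+1)}{2p}+C(J+1)\log(dw).\qquad∎
$$

## Appendix C. Lower Bounds

### C.1 Proof sketch

For $D=1$, we seek a query and at most $p$ further keys, all mutually obtuse, such that the contributions of the further keys span the query's output space. Their contents can then cancel a change in the queried content.

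Step 1 proves Theorem 3 and transfers it to the sphere. Step 2 uses it to find the keys. Step 3 normalizes the weights, so that the strength of the resulting collision is bounded below uniformly. Theorem 2 uses the same normalization together with a Fourier estimate.

If $\omega_p<240\delta$, then $r_*<1$, because $-\log\cos\omega_p\le\omega_p\tan\omega_p$. In that case Theorem 1(a) and Corollary 1 are trivial. Otherwise $240\delta\le\pi/4$, which implies $d>10^6$. We assume this in Lemmas 3, 4 and 6 and in Proposition 1.

### C.2 Step 1: Concentration for subspaces

*Proof of Theorem 3.* Assume $V\ne0$. For a nonzero subquotient $U=V'/V''$ of $V$, define
$$
A_U=\frac{(A\cap V')+V''}{V''},\qquad f_U=\frac{\dim A_U}{\dim U},\qquad h_U(t,x)=\mathbb E f_U(x+\sqrt{1-t}\,g).
$$
We have $0\le f_U\le1$, and only finitely many functions $f_U$ occur. If $0\ne U'\subsetneq U$, then $A_{U'}=A_U\cap U'$ and
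$$
(\dim U)\,h_U=(\dim U')\,h_{U'}+\dim(U/U')\,h_{U/U'}. \tag{1}
$$
Call $U$ *balanced at $(t,x)$* if $h_{U'}(t,x)\le h_U(t,x)$ for every nonzero $U'\subseteq U$.

*The initial flag.* Start from $V_0=0$. Successively choose $V_{i+1}\supsetneq V_i$ to maximize $h_{V_{i+1}/V_i}(0,0)$, until $V$ is reached. Each quotient is balanced at $(0,0)$. By (1), the successive maxima do not increase. The last is at least $\theta$ because $A$ is $\theta$-spread, so all are at least $\theta$.

*Branching particles.* Start one particle at the origin for each quotient. A particle labelled $U$ follows
$$
dX_t=dB_t+\nabla\log h_U(t,X_t)\,dt,
$$
with the same Brownian motion $B$ for all particles. This is a Doob transform. Started at $(t_0,x_0)$ with $t_0<1$, it has a unique strong solution up to time 1. Its law has density $f_U(X_1)/h_U(t_0,x_0)$ with respect to Brownian motion started there.

Consider the first time $t<1$ at which $h_{U'}(t,X_t)=h_U(t,X_t)$ for some $0\ne U'\subsetneq U$. At this time, replace the particle by two at the same position, labelled $U'$ and $U/U'$. We take $U'$ from a fixed finite list representing the possible functions $f_{U'}$, so the choice is measurable.

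By continuity, a particle stays balanced until it splits. By (1), both children are balanced and inherit its value of $h$. There are fewer than $\dim V$ splits, and the labels are always the successive quotients of a flag in $V$.

*The endpoints.* Consider a particle $U$ that survives to time 1. Absolute continuity and martingale convergence give, almost surely, $f_U(X_1)>0$ and $h_{U'}(t,X_t)\to f_{U'}(X_1)$ for every $U'$. Thus $f_{U'}(X_1)\le f_U(X_1)$ for all nonzero $U'\subseteq U$. For $U'=A_U(X_1)$, the left side equals 1. Therefore
$$
A_U(X_1)=U .
$$
The dimension of a subspace of $V$ is the sum of the dimensions it induces in the quotients of a flag. It follows that
$$
\operatorname{codim}\sum_{|y-B_1|<\rho}A(y)\le\sum_{\text{final particles}}(\dim U)\,\mathbf 1\{|X_1-B_1|\ge\rho\}. \tag{2}
$$

*The displacement.* Fix $j\in\{1,\dots,\dim V\}$. At every time, follow the particle $V'/V''$ with $\dim V''<j\le\dim V'$. Let $u_t$ be its drift, and put
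$$
M_t=\int_0^tu\cdot dB,\qquad T_t=\int_0^t|u|^2,\qquad L=\log(1/\theta).
$$
Its value of $h$ is continuous, starts at no less than $\theta$, and never exceeds 1. Itô's formula gives $d\log h=dM+\frac12dT$, so $M_t+T_t/2\le L$.

Since $\exp(-\lambda M_t-\lambda^2T_t/2)$ is a supermartingale, we obtain
$$
\mathbb E\,e^{\lambda(1-\lambda)T_1/2}\le e^{\lambda L}\qquad(0<\lambda<1).
$$
Choose $\lambda=\frac12-L/\rho^2$, for which $\lambda\rho\ge s/2$. As $|X_1-B_1|^2\le T_1$, Markov's inequality gives
$$
\mathbb P(|X_1-B_1|\ge\rho)\le e^{-\lambda^2\rho^2/2}\le e^{-s^2/8}.
$$
Summing over $j$ bounds the expectation of (2). ∎

**Lemma 3 (Spherical form).** Let $0\le a\le\pi/4$, and let $A$ be a $d^{-2}\cos^da$-spread field on $\mathbb S$. For uniform $u\in\mathbb S$,
$$
\mathbb E\,\operatorname{codim}\sum_{\angle(v,u)<a+30\delta}A(v)\le d^{-3}\dim V.
$$

*Proof.* Put $z=1/\cos a$. Define $\tilde A(y)=A(y/|y|)$ for $|y|\ge z\sqrt d$, and $\tilde A(y)=0$ otherwise. A change of variables gives
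$$
\mathbb P(|g|\ge z\sqrt d)\ge z^de^{-(z^2-1)(d+2)/2}\,\mathbb P(d\le|g|^2\le d+2)\ge d^{-1}z^de^{-d\tan^2a/2}.
$$
Hence $\tilde A$ is $d^{-3}e^{-d\tan^2a/2}$-spread. Apply Theorem 3 with $s=6\sqrt{\log d}$. Then $\rho\le\sqrt d(\tan a+9\delta)$, and the expected relative codimension is at most $d^{-9/2}$.

Outside an event of probability $2d^{-9/2}$, we have $\big||g|-\sqrt d\big|\le4\sqrt{\log d}$. Every contributing point $y/\sqrt d$ then has norm at least $z$ and lies within $\tan a+13\delta$ of $u=g/|g|$. If its angle to $u$ were at least $a+30\delta$, its squared distance from $u$ would be at least
$$
1+z^2-2z\cos(a+30\delta)\ge\tan^2a+\tfrac4\pi(30\delta a+450\delta^2)>(\tan a+13\delta)^2 .
$$
Here we used $\sin t\ge2t/\pi$ on $[0,\pi/2]$ and $\tan a\le4a/\pi$. This contradiction, together with $3d^{-9/2}\le d^{-3}$, proves the lemma. ∎

### C.3 Step 2: Obtuse keys that span the output

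We use the standard cap bound. If $y$ is uniform on the unit sphere of a hyperplane and $x$ is fixed, then
$$
\mathbb P(|\langle x,y\rangle|>4\delta|x|)\le2e^{-8(d-1)\delta^2}\le d^{-7}. \tag{3}
$$

**Lemma 4.** Let $1\le m<d$ and $0\le a\le\omega_m-20\delta$. Let $x,x'\in\mathbb S$ satisfy $\langle x,x'\rangle=-1/m$. Let $v,v'\in\mathbb S$ lie within angle $a$ of $x,x'$ respectively, and let $v^\perp,v'^\perp$ be their components perpendicular to these centres. If
$$
|\langle v^\perp,x'\rangle|\le4\delta\sin a,\qquad|\langle v'^\perp,x\rangle|\le4\delta\sin a,
$$
then $v\sim v'$.

*Proof.* Expansion gives $\langle v,v'\rangle\le\sin^2a-m^{-1}\cos^2a+8\delta\sin a$. The first two terms sum to
$$
-(1+1/m)\sin(\omega_m-a)\sin(\omega_m+a)\le-12\delta\sin\omega_m .
$$
Thus $\langle v,v'\rangle\le-4\delta\sin\omega_m\le-4/d$. ∎

**Proposition 1.** Let $1\le p<d$, $a_0=\omega_p-240\delta\ge0$ and $\dim V\le\cos^{-d}a_0$. Let $\phi:\mathcal K\to V$ be such that the field $\mathbb R\phi$ is $d^{-2}\cos^da_0$-spread. Let $Q\subseteq\mathcal K$ have measure at least $1/2$. For $q\in Q$, let $\Psi_q:V\to Y_q$ be a linear surjection with $\dim Y_q\le p$.

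Then there are obtuse keys $q\in Q$ and $v_1,\dots,v_m\in\mathcal K$ such that the vectors $\Psi_q\phi(v_i)$ form a basis of $Y_q$.

*Proof.* We may assume that every $Y_q$ is nonzero. We work on $\mathbb S$ and apply $\pi$ at the end. Put $\beta=\omega_{p-1}-50\delta$ if $p\ge2$, and $\beta=4$ if $p=1$. Call a set $S\subseteq\mathbb S$ *large* if a uniform point is at angle less than $\beta$ from some point of $S$ with probability at least $1/10$. For $p=1$, this just means that $S$ is nonempty.

**Part 1: choosing the query.** We claim that there is $q\in Q$ such that
$$
\{v:\ v\sim q,\ \ell(\Psi_q\phi(v))\ne0\}\ \text{ is large for every nonzero }\ell\in Y_q^*. \tag{4}
$$

Suppose not. For each $q\in Q$, choose a violating $\ell$. Let $S_q$ be the corresponding set, and put $\psi_q=\ell\circ\Psi_q\ne0$. Set $\psi_q=0$ outside $Q$.

Lemma 1 gives a subspace $U\subseteq V^*$ in which $\mathbb R\psi_q\cap U$ is $d^{-2}\cos^da_0$-spread. Its dimension $k$ is positive because $1/2>d^{-2}$. The image of $\mathbb R\phi$ in $U^*=V/U^\perp$ is spread with the same constant.

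Take independent uniform $x,\tilde u\in\mathbb S$, and let $u$ be the normalized projection of $\tilde u$ onto $x^\perp$. With $\tau=\sqrt{1-p^{-2}}$, put
$$
y=-x/p+\tau u,\qquad y'=\tau x+u/p .
$$
Both $(x,u)$ and $(y,y')$ are uniform orthonormal pairs. Let $a=a_0+30\delta$. Lemma 3 provides two lists, each of length at most $k$ and expected length at least $(1-d^{-3})k$:

- points $q_j$ within angle $a$ of $x$, chosen as a function of $x$ alone, such that the $\psi_{q_j}$ lie in $U$ and are independent;
- points $v_l$ within angle $a$ of $y$, chosen as a function of $y$ alone, such that the $\phi(v_l)$ are independent in $U^*$.

The choices can be made measurably from fixed countable dense subsets of the cells of $\pi$.

Write $q_j^\perp$ and $v_l^\perp$ for the components perpendicular to $x$ and $y$ respectively. Delete $q_j$ if $|\langle q_j^\perp,u\rangle|>4\delta\sin a$, or if $\tilde u$ is at angle less than $\beta$ from a point of $S_{q_j}$. Delete $v_l$ if $|\langle v_l^\perp,y'\rangle|>4\delta\sin a$.

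Given $x$, each $q_j$ is deleted with probability at most $d^{-7}+1/10$. Given $y$, each $v_l$ is deleted with probability at most $d^{-7}$. The total number of survivors is at most $2k$ and has mean at least $1.8k$. It therefore exceeds $k$ with probability at least $0.8$. Fix such an outcome in which also $|\langle\tilde u,x\rangle|\le4\delta$.

Subspaces of $U$ and $U^*$ whose dimensions sum to more than $k$ cannot annihilate each other. Hence $\psi_{q_j}(\phi(v_l))\ne0$ for two survivors. Since $x=-y/p+\tau y'$, Lemma 4 with $m=p$ gives $q_j\sim v_l$. Thus $v_l\in S_{q_j}$. For $p=1$, this contradicts the survival of $q_j$.

For $p\ge2$, we use
$$
\tau\cos\omega_p=\cos\omega_{p-1},\qquad\tau\sin\omega_p\ge\tfrac1{\sqrt2}\sin\omega_{p-1},\qquad\cos a\ge\cos\omega_p+105\delta\sin\omega_p .
$$
The last inequality follows by integrating the concave function $\sin$ over $[a,\omega_p]$, an interval of length $210\delta$. Since $u=\tau y+y'/p$,
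$$
\langle v_l,u\rangle\ge\tau\cos a-4\delta\sin a\ge\cos\omega_{p-1}+70\delta\sin\omega_{p-1}\ge\cos(\omega_{p-1}-70\delta).
$$
Also $\angle(u,\tilde u)\le\arcsin(4\delta)<7\delta$. Therefore $\angle(v_l,\tilde u)<\beta$, again contradicting the survival of $q_j$. This proves (4).

**Part 2: choosing the other keys.** Fix $q$ satisfying (4). If $p=1$, any point of the set in (4) completes the proof. Let $p\ge2$, and define a field in $Y_q$ by
$$
A(u)=\operatorname{span}\{\Psi_q\phi(v):\ v\sim q,\ \angle(v,u)<\beta\}.
$$
By (4), $\mathbb P(A\not\subseteq W)\ge1/10$ for every proper subspace $W$. So $A$ is $1/(10p)$-spread, and Lemma 3 applies with angle $0$.

Put $a'=\beta+30\delta=\omega_{p-1}-20\delta$. With probability at least $1-pd^{-3}$, there is a list $\mathcal B(u)$ of points $v\sim q$, within angle $a'$ of $u$, whose images form a basis of $Y_q$. Choose it as a function of $u$ alone.

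Let $u_1,\dots,u_p$ be a uniformly rotated regular simplex, with $\langle u_i,u_j\rangle=-1/(p-1)$ for $i\ne j$. Given $u_i$, the component of $u_j$ perpendicular to $u_i$ is zero or has uniform direction. By (3), outside an event of probability $p^2d^{-3}+p^3d^{-7}<1$, all the lists $\mathcal B(u_i)$ exist and
$$
|\langle v^\perp,u_j\rangle|\le4\delta\sin a'\qquad(v\in\mathcal B(u_i),\ j\ne i).
$$
Lemma 4 with $m=p-1$ shows that $v\sim v'$ for any two points from different lists. Each list maps to a basis. For $i=1,\dots,\dim Y_q$, we can therefore choose $v_i\in\mathcal B(u_i)$ whose image lies outside the span of the earlier images. ∎

### C.4 Step 3: Normalizing the weights

**Lemma 5.** Given matrices $\Phi_v\in\mathbb R^{r\times D}$, $v\in\mathcal K$, there is a subspace $V\subseteq\mathbb R^r$ with an inner product such that the following holds. Let $L_v:\Phi_v^{-1}(V)\to V$ be the restriction of $\Phi_v$, with the Euclidean norm on its domain. Put $\tilde L_v=L_v(1+L_v^*L_v)^{-1/2}$. Let $E_v$ be the span of the eigenvectors of $L_v^*L_v$ with eigenvalue at most 1. Then
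$$
\mathbb E\,\tilde L_v\tilde L_v^*\succeq\frac D{16r}\,\mathrm{Id}_V,\qquad\mathbb E\dim E_v\ge\frac D2 .
$$

*Proof.* Put $\theta=D/(8r)$ and apply Lemma 1 to the ranges of the $\Phi_v$. We obtain a subspace $V$, of dimension $k$, in which the ranges of the $L_v$ are $\theta$-spread. Adding the dimensions of the kernels gives $\mathbb E\dim\Phi_v^{-1}(V)\ge D-\theta r$. If $k=0$, we are done.

For positive definite $M$ on $V$, let
$$
\Lambda(M)=\mathbb E\log\det(1+L_v^*ML_v)-\theta\log\det M .
$$
We first show that $\Lambda$ is bounded below. Write $M=\sum_j\lambda_jo_jo_j^*$, with $\lambda_1\ge\dots\ge\lambda_k$ and $o=(o_j)$ orthonormal. The Cauchy–Binet formula gives
$$
\det(1+L_v^*ML_v)=\sum_{S\subseteq\{1,\dots,k\}}\Big(\prod_{j\in S}\lambda_j\Big)\det\operatorname{Gram}(L_v^*o_j:j\in S).
$$

For a fixed frame $o$, let $S_v$ consist of the indices $j$ for which $L_v^*o_j$ is outside the span of its predecessors. Spreadness, applied to $\operatorname{span}(o_{j+1},\dots,o_k)$, gives $\mathbb E|S_v\cap\{1,\dots,j\}|\ge\theta j$. The Gram determinants of all subsets of the $S_v$ are bounded away from zero on a neighbourhood of $o$. For frames in this neighbourhood, summation by parts yields
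$$
\mathbb E\log\det(1+L_v^*ML_v)\ge\mathbb E\sum_{j\in S_v}\log_+\lambda_j-C_o\ge\theta\sum_j\log_+\lambda_j-C_o .
$$
Finitely many such neighbourhoods cover the orthogonal group, so $\inf\Lambda>-\infty$.

Choose $M$ within $\theta/6$ of the infimum, and use it as the new inner product. This changes $\Lambda$ only by a reparametrization and an additive constant. We may therefore assume $M=1$.

For a unit vector $\psi$, comparison with $1+\psi\psi^*$ gives
$$
\mathbb E|\tilde L_v^*\psi|^2\ge\mathbb E\log(1+|\tilde L_v^*\psi|^2)\ge\theta(\log2-1/6)\ge\theta/2 .
$$
This is the first claim.

Let $n_v$ count the eigenvalues of $L_v^*L_v$ above 1. Comparison with $M=1/2$ gives $\log(4/3)\,\mathbb En_v\le\theta k\log2+\theta/6$. Hence $\mathbb En_v\le3\theta r$, and $\mathbb E\dim E_v\ge D-4\theta r=D/2$. ∎

**Lemma 6.** Let $1\le p<d$, $a_0=\omega_p-240\delta\ge0$ and $r\le\cos^{-d}a_0$. There is a finite $C_0=C_0(d,p)\ge1$ with the following property. For every $\phi:\mathcal K\to\mathbb R^r$ and all linear maps $\Psi_q$ on $\mathbb R^r$ of rank at most $p$, there are obtuse $q,v_1,\dots,v_m\in\mathcal K$, with $m\le p$, such that
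$$
\Psi_q\phi(q)=\sum_{i=1}^mc_i\Psi_q\phi(v_i),\qquad|c_i|\le C_0 .
$$

*Proof.* Suppose that, for every $n$, some system $(\phi_n,\Psi^n)$ has no such relation with $|c_i|\le n$. Apply Lemma 5 with $D=1$, and identify the resulting space $V_n$ isometrically with $\mathbb R^{k_n}$. Put $\tilde\phi_n=\phi_n/\sqrt{1+|\phi_n|^2}$ where $\phi_n\in V_n$, and $\tilde\phi_n=0$ elsewhere. The set
$$
Q_n=\{q:\phi_n(q)\in V_n,\ |\phi_n(q)|\le1\}
$$
has measure at least $1/2$. Replace $\Psi_q^n|_{V_n}$ by a matrix with orthonormal rows and the same kernel. This preserves all linear relations among the images of vectors of $V_n$.

Since $\mathcal K$ is finite, along a subsequence all dimensions and the set $Q_n=Q$ are constant, $\tilde\phi_n\to\phi$, and $\Psi_q^n\to\Psi_q$. Each $\Psi_q$ is surjective. Also $|\phi|\le1$ and $\mathbb E\phi\phi^*\succeq1/(16r)$. Taking the trace against the projection onto $W^\perp$ gives
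$$
\mathbb P(\phi\notin W)\ge\frac{\operatorname{codim}W}{16r}.
$$

Proposition 1 now supplies obtuse $q\in Q$ and $v_1,\dots,v_m$ such that the $\Psi_q\phi(v_i)$ form a basis. For large $n$, the matrix with columns $\Psi_q^n\tilde\phi_n(v_i)$ has uniformly bounded inverse. Moreover, $|\Psi_q^n\phi_n(q)|\le1$, and each $\tilde\phi_n(v_i)$ equals $\phi_n(v_i)$ times a number in $[0,1]$. We obtain relations with bounded coefficients, a contradiction. ∎

### C.5 Proofs of Theorem 1(a) and Corollary 1

*Proof of Theorem 1(a).* The derivative of $-\log\cos$ on $[0,\omega_p]$ is at most $p^{-1/2}$. Hence $r_*\le\cos^{-d}a_0$. We show that every memory with $r\le r_*$ has a collision of strength at least $1/C_0$.

If some $\Psi_q\Phi_q$ with $q\in\mathcal K$ has a nonzero kernel, there is a collision of strength 1 with $m=0$.

Otherwise, let $\phi(v)$ be the first column of $\Phi_v$. Compose $\Psi_q$ with the quotient by the span of the last $D-1$ columns of $\Psi_q\Phi_q$. The resulting map has rank at most $w-D+1=p$, so Lemma 6 applies. Lifting its relation from the quotient gives
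$$
\Psi_q\Big(\Phi_q\xi_0+\sum_{i=1}^m\Phi_{v_i}\xi_i\Big)=0,
$$
where $\xi_0$ has first coordinate 1, $|\xi_i|\le C_0$ for $i\ge1$, and $m\le p<I$. Division by $\max_i|\xi_i|$ gives the required collision. The recall error is therefore at least $\kappa/C_0$. ∎

*Proof of Corollary 1.* List all ordered obtuse tuples from $\mathcal K$ of length between 1 and $p+1$, and complete each to $I$ keys. Choose one of these finitely many tuples uniformly, and query its first key. Draw the contents $\mu_{\zeta_0},\dots,\mu_{\zeta_{I-1}}$ with the $\zeta_i$ independent and uniform in the unit ball of $\mathbb R^D$.

The target is $|\zeta_0|^2=\kappa^{-2}|b(\mu_{\zeta_0})-b_0|^2$. It is a quadratic function of finitely many Mercer coefficients, so it is Lipschitz on the RKHS ball in the metric of Kawata and Suzuki.

Fix a memory, and condition on the keys of its collision $\xi$. Whenever all $|\zeta_i|\le1/2$, the memory gives the same prediction at $\zeta$ and at $\zeta\pm\xi/2$. The second difference of the target over these points is $|\xi_0|^2/2\ge1/(2C_0^2)$. By Cauchy–Schwarz, the three squared errors sum to at least $1/(24C_0^4)$.

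Integration gives conditional risk at least $2^{-DI}/(72C_0^4)$. The conditioning event has probability bounded below independently of the memory. ∎

### C.6 Proof of Theorem 2

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and put $\|f\|_{\mathrm W}=(2\pi)^{-d}\|\hat f\|_1$. The next estimate is a Nikolskii inequality; see Dai et al. (2021) for the study of its constant. We prove the form we need and claim no novelty for it.

**Lemma 7.** If $f$ is integrable and supported in $s\mathbb B$, then $|\int f|\le3|\mathbb B|(s/2)^d\|f\|_{\mathrm W}$.

*Proof.* By averaging over rotations and mollifying, we may assume that $f$ is radial and smooth. The function $F(\zeta)=\hat f(\zeta,0,\dots,0)$ is even and entire. For every $N$, it satisfies $|F(\zeta)|\le C_N(1+|\zeta|)^{-N}e^{s|\operatorname{Im}\zeta|}$.

Put $x_0=d/s$. On the plane slit along the real rays $|\zeta|\ge x_0$, define
$$
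\gamma(\zeta)=\sqrt{x_0^2-\zeta^2},\qquad H(\zeta)=e^{-s\gamma(\zeta)}(x_0+\gamma(\zeta))^d,
$$
using the principal root. We have $\operatorname{Re}\gamma\ge|\operatorname{Im}\zeta|$ and $H(0)=(2d/(es))^d$. On both sides of each slit, $|H(\zeta)|=|\zeta|^d$.

Apply Cauchy's formula to $FH$ at 0. The large arcs contribute nothing in the limit, so
$$
|F(0)|\,H(0)\le\frac2\pi\int_0^\infty|F(x)|x^{d-1}dx=\frac{2(2\pi)^d}{\pi d|\mathbb B|}\|f\|_{\mathrm W}.
$$
Stirling's bound $\pi d|\mathbb B|^2\ge e^{-1/(3d)}(2\pi e/d)^d$ completes the proof. ∎

*Proof of Theorem 2.* Put $\epsilon=\eta^{d/4}$. There is no collision of strength $\epsilon$, so each $\Psi_q\Phi_q$ with $q\in\mathcal K$ is invertible. Multiplying $\Psi_q$ on the left by this inverse preserves collisions. We may thus assume $\Psi_q\Phi_q=\mathrm{Id}$. The absence of collisions then gives
$$
\|\Psi_q\Phi_v\|\le\epsilon\qquad\text{whenever }q\sim v.
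$$

Apply Lemma 5. For $\ell\in E_q$, put $\psi=(\Psi_q|_V)^*\ell$. Then $|\ell|^2=\langle\psi,L_q\ell\rangle\le|\psi||\ell|$. These vectors $\psi$ therefore form a subspace of dimension $\dim E_q$; let $P_q$ be the orthogonal projection onto it. If $q\sim v$, they satisfy
$$
|\tilde L_v^*\psi|\le|L_v^*\psi|\le\epsilon|\ell|\le\epsilon|\psi|.
$$

Define $K(q,v)=D^{-1}\operatorname{tr}(P_q\tilde L_v\tilde L_v^*)\ge0$. This kernel has three properties:

- It is the inner product of $P_q/\sqrt D$ and $\tilde L_v\tilde L_v^*/\sqrt D$, both of Frobenius norm at most 1.
- It is at most $\epsilon^2$ when $q\sim v$.
- For independent uniform keys, Lemma 5 gives $\mathbb EK\ge D/(32r)$.

Extend $K$ to $\mathbb B\times\mathbb B$ by normalizing its arguments, and by zero outside. Put
$$
f(z)=|\mathbb B|^{-1}\int K(y+z,y)\,dy .
$$
Then $\int f=|\mathbb B|\,\mathbb EK$. Plancherel's theorem and Cauchy–Schwarz give $\|f\|_{\mathrm W}\le1$.

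Let $s_0=\sqrt2(1+2/d)$. If $x,y\in\mathbb B$ and $|x-y|\ge s_0$, their directions have inner product at most $-4/d$. Hence $f_2=f\,\mathbf 1_{\{|z|\ge s_0\}}$ satisfies
$$
0\le f_2\le\epsilon^2,\qquad\int f_2\le\epsilon^2|\mathbb B|,\qquad\|f_2\|_2\le\epsilon^2|\mathbb B|^{1/2}.
$$
Let $\chi$ be the uniform probability density on $\eta\mathbb B$. Then
$$
\|f_2*\chi\|_{\mathrm W}\le\|f_2\|_2\|\chi\|_2\le\epsilon^2\eta^{-d/2}=1 .
$$

Thus $(f-f_2)*\chi$ is supported in $(s_0+\eta)\mathbb B$ and has $\mathrm W$-norm at most 2. Lemma 7 and $\epsilon^2\le2^{-d/2}$ yield
$$
\frac D{32r}\le\mathbb EK\le\epsilon^2+6\Big(\frac{s_0+\eta}2\Big)^d\le(1+6e^2)\,2^{-d/2}(1+\eta)^d .
$$
This proves the finite-accuracy bound. Letting $\eta\to0$ gives the lower bound on $R$, and Theorem 1(b) gives the upper bound. ∎
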